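\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{An Exchange Proof of the Adaptivity Gap for Nearly Submodular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounds on the adaptivity gap reduce adaptive selection problems to non-adaptive ones. Tang and Yuan showed that, for the worst case of several monotone $\epsilon$-nearly submodular rewards, a non-adaptive policy obtains an $\epsilon^2/2$ fraction of the adaptive optimum. Their proof invokes a theorem of Bradac, Singla and Zuzic, which is proved by induction on decision trees. We give a direct proof from the definition of submodularity. It writes down two sums of marginal values and observes that exchanging the simulated and true states of one item exchanges the corresponding terms. We also give a direct proof of Tang and Yuan's approximation guarantee for submodular rewards, and remove its factor $1/2$.
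\end{abstract}

\end{frontmatter}

\section{Introduction}

In stochastic submodular maximization, an item reveals its random state when it is picked, and an adaptive policy may use this state in choosing later items \cite{AN,GK}. Tang and Yuan \cite{TY} introduced a robust version, called adaptive robust optimization with nearly submodular structure (ARONSS), in which a policy is judged by the smallest of several expected rewards. Their central theorem, from which all their approximation guarantees are derived, says that giving up adaptivity costs a factor of at most $2/\epsilon^2$.

The difficulty in that theorem is the factor $2$, which \cite{TY} takes from the literature on stochastic probing. Gupta, Nagarajan and Singla \cite{GNS16,GNS17} proposed running the adaptive policy on simulated states, and proved a gap of at most $3$ for monotone submodular rewards. Bradac, Singla and Zuzic \cite{BSZ} obtained the optimal constant $2$. Theirs is the simplest earlier proof we know, and the closest to ours. It is an induction on the depth of the decision tree, with a hypothesis that ranges over all monotone submodular functions. Each step contracts both the simulated and the true state of the root item, and compares the value of each policy on a subtree under different contractions. Patton, Russo and Singla \cite{PRS} follow the same induction for submodular norms. Peng and Chen \cite{PC} adapt the argument to influence maximization, where they sum marginal gains over the levels of the tree and obtain a gap of at most $4$.

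This paper makes two contributions.
\begin{itemize}
\item We prove the $\epsilon^2/2$ bound \cite[Theorem 1]{TY} by exchanging one pair of independent, identically distributed variables. The proof has no induction on trees, no contracted functions and no conditional expectations, and it invokes no earlier result. The case $\epsilon=1$ contains the upper bound of \cite{BSZ}.
\item We prove the approximation guarantee for submodular rewards \cite[Theorem 2]{TY} without passing through the adaptivity gap. This improves the ratio from $\frac12(1-1/\mathrm{e})\zeta$ to arbitrarily close to $(1-1/\mathrm{e})\zeta$, where $\zeta$ is the rounding factor.
\end{itemize}

Several ingredients are borrowed. The non-adaptive policy is that of \cite{GNS16,GNS17}, and passing to the union of the simulated and true outcomes is an idea of \cite{BSZ}. Charging marginal values to a telescoping sum goes back to the analysis of the greedy algorithm \cite{FNW}, and exchanging a variable with an independent copy is a standard device in symmetrization and decoupling \cite{DG}. What we add is a choice of marginal values for which this exchange gives the whole bound.

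\section{Preliminaries and Problem Formulation}

\subsection{Submodular Functions}
For a function $h:2^\Omega\to\mathbb{R}_{\ge0}$ with $\Omega$ finite, write $h(a\mid C)=h(C\cup\{a\})-h(C)$. We call $h$ \emph{submodular} if $h(a\mid B)\le h(a\mid C)$ whenever $C\subseteq B$ and $a\notin B$, and \emph{monotone} if all its marginal values are non-negative. For submodular $h$, adding the elements of $A\setminus B$ to $B$ one at a time gives
\begin{equation}\label{eq:sub}
h(A\cup B)-h(B)\le\sum_{a\in A\setminus B}h(a\mid C_a)
\qquad\text{for any sets } C_a\subseteq B .
\end{equation}
This does not require $h$ to be monotone.

\subsection{Items and States}
There is a set $E$ of $n$ items and a finite set $O$ of states. The state of item $e$ has a known distribution $\mathcal{D}_e$, and different items are independent. Throughout, $\mathbf{Y}=(Y_e)_{e\in E}$ and $\mathbf{Y}'=(Y'_e)_{e\in E}$ are two independent draws from $\prod_{e\in E}\mathcal{D}_e$, and
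\[
a_e=(e,Y_e),\qquad b_e=(e,Y'_e).
\]

\subsection{Nearly Submodular Rewards}
The rewards form a family $\mathcal{F}=\{f_1,\dots,f_m\}$ of monotone functions $2^{E\times O}\to\mathbb{R}_{\ge0}$. Each $f_i$ is \emph{$\epsilon$-nearly submodular} for a given $\epsilon\in(0,1]$, meaning that some submodular $g_i:2^{E\times O}\to\mathbb{R}_{\ge0}$ satisfies
\begin{equation}\label{eq:near}
\epsilon\, g_i(X)\le f_i(X)\le \frac1\epsilon\, g_i(X)\qquad\text{for all }X\subseteq E\times O .
\end{equation}
As in \cite{TY}, the function $g_i$ need not be monotone.

\subsection{Policies}
A policy $\pi$ picks distinct items one after another. It chooses the next item, or stops, as a function of the items and states seen so far. Let $E(\pi,\mathbf{y})$ be the set it picks when the states are $\mathbf{y}$. Given a downward-closed family $\mathcal{I}\subseteq 2^E$, we call $\pi$ \emph{feasible} if $E(\pi,\mathbf{y})\in\mathcal{I}$ for all $\mathbf{y}$. Its expected rewards and its utility are
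\[
\U(\pi,f_i)=\E f_i\bigl(\{a_e:e\in E(\pi,\mathbf{Y})\}\bigr),
\qquad
\U(\pi,\mathcal{F})=\min_{i\in[m]}\U(\pi,f_i).
\]
ARONSS asks for a feasible policy of maximum utility. A \emph{non-adaptive} policy picks a random set that is independent of the true states.

We write the proofs for deterministic $\pi$. Each bounds $\U(\pi,f_i)$ separately for every $i$, so randomized policies are covered by fixing the random seed and averaging before taking the minimum over $i$.

\section{Analysis of the Adaptivity Gap}

Given $\pi$, let $\sigma_\pi$ be the non-adaptive policy that runs $\pi$ on a simulated state vector and then picks the same items in the same order. It is feasible whenever $\pi$ is, and this remains true for prefix-closed constraints on sequences of items.

\begin{theorem}\label{thm:gap}
For every policy $\pi$ and every $i\in[m]$, we have $\U(\sigma_\pi,f_i)\ge\frac{\epsilon^2}{2}\,\U(\pi,f_i)$. In particular, $\U(\sigma_\pi,\mathcal{F})\ge\frac{\epsilon^2}{2}\,\U(\pi,\mathcal{F})$.
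\end{theorem}

\noindent\emph{Proof:} Write $f=f_i$ and $g=g_i$. Regard $\mathbf{Y}$ as the simulated states and $\mathbf{Y}'$ as the true ones, and put
\[
V=E(\pi,\mathbf{Y}),\qquad A=\{a_e:e\in V\},\qquad B=\{b_e:e\in V\}.
\]
Then $\U(\pi,f)=\E f(A)$ and $\U(\sigma_\pi,f)=\E f(B)$. Let $D=\{e\in V:Y_e\ne Y'_e\}$, and for $e\in D$ let $C_e=\{b_d: d\in D\text{ is picked before }e\}$. By (\ref{eq:sub}) and by telescoping, respectively,
\begin{align}
g(A\cup B)-g(B)&\le\sum_{e\in D}g(a_e\mid C_e),\label{eq:a}\\
g(B\setminus A)-g(\emptyset)&=\sum_{e\in D}g(b_e\mid C_e).\label{eq:b}
\end{align}

Fix $e\in E$ and exchange $Y_e$ with $Y'_e$. This preserves the distribution of $(\mathbf{Y},\mathbf{Y}')$ and exchanges $a_e$ with $b_e$. Since $\pi$ does not see $Y_e$ before it picks $e$, the exchange alters neither the event $e\in D$ nor, on that event, the set $C_e$. Thus $e$ makes the same expected contribution to the two sums. Summing over $e\in E$ and using $g(\emptyset)\ge0$, we get
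\begin{equation}\label{eq:key}
\E g(A\cup B)\le\E g(B)+\E g(B\setminus A).
\end{equation}

By (\ref{eq:near}) and the monotonicity of $f$, the left side is at least $\epsilon\,\E f(A)$, and each term on the right is at most $\frac1\epsilon\E f(B)$. $\Box$

\paragraph{Discussion on monotonicity}
The theorem of \cite{BSZ} assumes a monotone function. Applying it to $g_i$, as \cite{TY} does, therefore needs one more step, such as replacing $g_i(X)$ by $\min_{Z\supseteq X}g_i(Z)$ and checking that submodularity and (\ref{eq:near}) are preserved. Inequality (\ref{eq:key}) holds for every non-negative submodular function, so no such step is needed here.

\section{Approximate Solution for Submodular Rewards}

We now take $\epsilon=1$ and turn to \cite[Theorem 2]{TY}. Its proof there combines the adaptivity gap with the multi-objective continuous greedy algorithm of \cite{CVZ}, which builds on \cite{CCPV}. We compare the algorithm with the adaptive optimum directly, as Asadpour and Nazerzadeh \cite{AN} did for one reward under a matroid constraint.

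Let $P(\mathcal{I})=\mathrm{conv}\{\mathbf{1}_I:I\in\mathcal{I}\}$. For $\mathbf{x}\in[0,1]^E$, let the random set $R$ contain each $b_e$ with probability $x_e$, using fresh independent coins, and let $R_e=R\setminus\{b_e\}$. The function $F_i(\mathbf{x})=\E f_i(R)$ is the multilinear extension of the monotone submodular function $W\mapsto\E f_i(\{b_e:e\in W\})$, and
\begin{equation}\label{eq:grad}
\partial_eF_i(\mathbf{x})=\E f_i(b_e\mid R_e).
\end{equation}

We use the same subroutines as \cite{TY}: evaluation of the $F_i$, linear programming over $P(\mathcal{I})$, and rounding. A rounding procedure has factor $\zeta$ if it turns any $\mathbf{x}\in P(\mathcal{I})$ into a feasible non-adaptive policy $\sigma$ with $\U(\sigma,f_i)\ge\zeta F_i(\mathbf{x})$ for all $i$. For matroids, swap rounding has $\zeta=1$ \cite{CVZ}.

\begin{lemma}\label{lem:dir}
Let $\pi$ be feasible and let $p_e=\Pr[e\in E(\pi,\mathbf{Y})]$. Then $\mathbf{p}\in P(\mathcal{I})$, and
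\[
\U(\pi,f_i)\le F_i(\mathbf{x})+\mathbf{p}\cdot\nabla F_i(\mathbf{x})
\qquad\text{for all } i\in[m]\text{ and }\mathbf{x}\in[0,1]^E.
\]
\end{lemma}

\noindent\emph{Proof:} Let $V=E(\pi,\mathbf{Y})$ and $A=\{a_e:e\in V\}$. Then $\mathbf{p}=\E\mathbf{1}_V\in P(\mathcal{I})$. By (\ref{eq:sub}) and monotonicity,
\[
f_i(A)\le f_i(A\cup R)\le f_i(R)+\sum_{e\in V}f_i(a_e\mid R_e).
\]
The event $e\in V$ depends only on $(Y_d)_{d\ne e}$, so it is independent of the pair $(a_e,R_e)$. This pair has the same distribution as $(b_e,R_e)$. Taking expectations and using (\ref{eq:grad}) gives the claim. $\Box$

\medskip
The algorithm is as follows. Fix $\eta\in(0,1)$, and set $T=\lceil n/\eta^2\rceil$ and $\delta=(1-\eta)/T$. Starting at $\mathbf{x}=\mathbf{0}$, perform $T$ updates $\mathbf{x}\leftarrow\mathbf{x}+\delta\mathbf{v}$, where $\mathbf{v}$ solves the linear program
\begin{equation}\label{eq:lp}
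\max_{\mathbf{v}\in P(\mathcal{I})}\ \min_{i\in[m]}\ \bigl(F_i(\mathbf{x})+\mathbf{v}\cdot\nabla F_i(\mathbf{x})\bigr).
\end{equation}
Then round $\mathbf{x}$. This is the algorithm of \cite{TY} with an explicit step size, and with the binary search for a target value replaced by the maximization in (\ref{eq:lp}).

\begin{theorem}\label{thm:alg}
Let $\OPT$ be the utility of an optimal adaptive policy. The algorithm returns a feasible non-adaptive policy of utility at least $(1-1/\mathrm{e}-2\eta)\,\zeta\,\OPT$.
\end{theorem}

\noindent\emph{Proof:} Since $\mathbf{0}\in P(\mathcal{I})$ and $T\delta=1-\eta$, every iterate lies in $P(\mathcal{I})$ and has all coordinates at most $1-\eta$.

Consider one update, and let $\mathbf{z}$ lie on the segment from $\mathbf{x}$ to $\mathbf{x}+\delta\mathbf{v}$. As $\delta\le\eta^2/n$, every item $d$ satisfies $z_d\ge x_d$ and $1-z_d\ge(1-\eta/n)(1-x_d)$. Hence each value of $R_e$ is at least $(1-\eta/n)^n\ge1-\eta$ times as likely under $\mathbf{z}$ as under $\mathbf{x}$. The marginal values in (\ref{eq:grad}) are non-negative, so $\nabla F_i(\mathbf{z})\ge(1-\eta)\nabla F_i(\mathbf{x})$ coordinatewise. By Lemma \ref{lem:dir}, the value of (\ref{eq:lp}) is at least $\OPT$. Therefore, for every $i$,
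\[
F_i(\mathbf{x}+\delta\mathbf{v})-F_i(\mathbf{x})
\ge\delta(1-\eta)\,\mathbf{v}\cdot\nabla F_i(\mathbf{x})
\ge\delta(1-\eta)\bigl(\OPT-F_i(\mathbf{x})\bigr).
\]
Since $F_i(\mathbf{0})\ge0$, after $T$ updates we have
\[
\OPT-F_i(\mathbf{x})\le\bigl(1-\delta(1-\eta)\bigr)^T\OPT
\le \mathrm{e}^{-(1-\eta)^2}\OPT\le(1/\mathrm{e}+2\eta)\,\OPT .
\]
Rounding retains a $\zeta$ fraction of each $F_i(\mathbf{x})$. $\Box$

\medskip
Already for $\eta=1/8$, the constant $1-1/\mathrm{e}-2\eta$ exceeds the constant $\frac12(1-1/\mathrm{e})$ of \cite[Theorem 2]{TY}.

\section{Conclusion}

The $\epsilon^2/2$ bound for ARONSS follows from diminishing returns and one symmetry: a policy picks an item before seeing its state, so the simulated and true states of that item can be exchanged. For submodular rewards, the same fact lets continuous greedy compete directly with the best adaptive policy.

\end{document}
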